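\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ned}{\texttt{NED}\xspace}
\newcommand{\lned}{$\lambda\texttt{NED}$\xspace}
\newcommand{\prob}{\textsc{Paegs}\xspace}
\newcommand{\nprob}{\textsc{N-Paegs}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ADV}{\mathrm{ADV}}
\newcommand{\NED}{\mathrm{NED}}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Competitive Ratio of Peak-Aware Energy Scheduling\\ with Many Meters and Divisible Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study peak-aware energy scheduling for a customer who pays a separate peak charge on each of many meters. In every slot, any number of divisible jobs arrive and must be served at once. Each job has at most $k$ options that draw power through meters, and it may also have unmetered options such as local generation. Prices are linear, and jobs share no hard capacity limits. General online covering methods give a competitive ratio logarithmic in the number of meters. We remove this dependence and determine the optimal ratio over all such networks for every $k$. It is $\rho_1=e/(e-1)$ for $k=1$. For $k\ge2$ it is the root $\rho_k>1$ of $e^{\rho-1}=k\rho$, so $\rho_2\approx2.678$ and $\rho_k=\ln k+\ln\ln k+1+o(1)$. A deterministic algorithm that knows $k$ attains this ratio, and no randomized algorithm does better. With untrusted advice on the decisions, the best robustness of a $(1+\lambda)$-consistent algorithm is $\Theta(\rho_k/\lambda)$ for $\lambda\in(0,1]$.
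\end{abstract}

\section{Introduction}

A large electricity customer is billed for the energy it uses and for the highest power it draws during the billing cycle. The second item, the peak charge, makes scheduling difficult: a single slot can fix a large part of the month's bill before the rest of the month is known.

For one meter this difficulty is well understood. In the peak-aware energy generation scheduling problem (\prob), the customer lowers its peak by running an expensive local generator. Zhang et al.~\cite{zhang} cut the demand into horizontal layers and solve a ski-rental problem in each. Lee, Hajiesmaili, and Li~\cite{lee} use the same layers to incorporate machine-learned predictions. Later work refines the use of predictions~\cite{lee2} and treats storage~\cite{mo} and deferrable purchases~\cite{bibbens}, again for a single peak charge.

The customers that motivate this work, such as data center operators, have many meters. They also choose which meter a load appears on, by geographical load balancing~\cite{liu}. In~\cite{lee}, load balancing is one of the reasons why the demand of a data center is unpredictable. For the operator it is a decision, to be made together with the generation schedule. The layers then cease to be separate problems. A job that is moved to a second site may push another job to a third, so peaks at distant sites substitute for one another even if every job has only two possible sites. The general-purpose guarantees that apply here deteriorate with the number of meters.

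We ask whether this deterioration is real, and what the price of uncertainty is for a whole network. For divisible jobs without shared hard capacity limits, the answer is governed by one number: the largest number $k$ of metered options of a single job. Define
\begin{equation}\label{eq:rho}
\rho_1=\frac{e}{e-1},\qquad
\rho_k=\text{the root }\rho>1\text{ of }\ e^{\rho-1}=k\rho\quad(k\ge2).
\end{equation}

\paragraph{Summary of contributions:}
First, we give a deterministic algorithm, \ned (network economic dispatch), that is $\rho_k$-competitive (Theorem~\ref{thm:upper}). The bound is independent of the number of meters, the number of simultaneous jobs, the number of meters used by an option, the horizon, and the ranges of prices and loads. In particular, when routes are fixed, any network of overlapping peak charges admits the ratio of ski rental.

Second, we prove that $\rho_k$ is optimal for every $k$, also among randomized algorithms (Theorem~\ref{thm:lower}). This is the main technical contribution. It shows that simultaneous jobs make the problem strictly harder. With one job per slot, two sites per job, unit loads, and equal peak prices as the only costs, the problem is fractional vertex cover under edge arrivals, whose optimal ratio is $2$~\cite{tang}. In our model the optimal ratio for two sites per job is $2.678\ldots$

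Last, we add untrusted advice. A simple combination with \ned is $(1+\lambda)$-consistent and $(1+1/\lambda)\rho_k$-robust. We show that for $\lambda\in(0,1]$ this robustness is optimal up to an absolute constant factor (Theorem~\ref{thm:advice}).

\section{Problem Formulation and Existing Algorithms}

\paragraph{Problem statement:}
There is a finite set $\mathcal M$ of meters, and meter $m$ has peak price $p_m>0$. In each slot $t=1,\dots,T$, a finite set $\mathcal J_t$ of jobs is revealed. Job $j$ has its own finite nonempty set $O_j$ of options. Serving the whole job by option $i$ has energy cost $w_i\ge0$ and draws power $a_{mi}\ge0$ through each meter $m$. An option is \emph{metered} if $a_{mi}>0$ for some $m$. Every job has at most $k$ metered options, and $k$ is known.

Before seeing slot $t+1$, the scheduler splits each job of slot $t$ into shares $y_i\ge0$ with $\sum_{i\in O_j}y_i=1$. Let $\mathcal O_t=\bigcup_{j\in\mathcal J_t}O_j$. The networked problem \nprob is to minimize
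\[
\textsc{Cost}(y)=\sum_{t}\sum_{i\in\mathcal O_t}w_iy_i+\sum_{m\in\mathcal M}p_m\max_t v_m(t),
\qquad v_m(t)=\sum_{i\in\mathcal O_t}a_{mi}y_i .
\]
An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\OPT$ on every instance, where $\OPT$ is the offline minimum. The model includes the following settings.
\begin{itemize}
\item \emph{\prob} ($k=1$). Given demand $d(t)$ and generator capacity $C$, create a job of size $\min\{d(t),C\}$ with a grid option and a generator option. Create another of size $(d(t)-C)^+$ with only a grid option.
\item \emph{Fixed routes} ($k=1$). A load may pass through building, feeder, and substation meters. Daily and time-of-use peak charges are represented by one meter for each charging window.
\item \emph{Geographical load balancing and routing.} Each job can use at most $k$ sites, or at most $k$ paths with a peak charge on every link. Prices and efficiencies may change in every slot.
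\end{itemize}
The model excludes hard limits shared by several jobs, such as a finite generator serving whichever jobs are routed to its site. Remark~(2) after Theorem~\ref{thm:lower} shows that some such exclusion is necessary.

\paragraph{Summary of prior work:}
For a layer of \prob with demand in $\{0,1\}$, the algorithms of~\cite{zhang,lee} track a break-even index $\sigma$. This is the accumulated extra cost of local generation divided by the peak price. The randomized algorithm \texttt{RED}~\cite{zhang} switches to the grid when $\sigma$ crosses a random threshold. Its ratio on a layer is $e/(e-1+\beta)$, where $\beta$ is the minimum grid price divided by the generation cost.

For many meters, one can eliminate the shares by linear programming duality. What remains is an online covering program in the peaks and the energy cost of each slot. Its constraints may involve every meter, even for $k=2$, so online covering algorithms~\cite{bn,gn} give a ratio logarithmic in $|\mathcal M|$. We know of no earlier bound for \nprob that depends on $k$ alone.

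Sharp results are known in special cases with one job per slot and unit draws. Vertex cover with one-sided arrivals has $k=1$ and optimal ratio $e/(e-1)$~\cite{bjn,ww}. Vertex cover with edge arrivals has $k=2$ and optimal ratio $2$, as recently proved by Tang and Zhang~\cite{tang}.

We borrow three ideas. The layers come from~\cite{zhang}, and exponential growth in an accumulated price comes from the online primal--dual method~\cite{bjn,bn}. In the lower bound, the idea of joining objects that follow oppositely coupled random walks comes from the blueprint constructions for matching and vertex cover~\cite{ajx,tang}.

\section{Optimal and Learning-Assisted Online Algorithms}

\subsection{\ned: A Deterministic Algorithm}

\ned keeps a break-even index $\sigma_m(\ell)$ for every meter $m$ and every height $\ell>0$. With many meters, it is not clear which meter, or which layer, should be credited with the cost of a job. We let tolls decide.

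Set $A=1$ if $k=1$ and $A=\rho_k-1$ otherwise. In both cases $A\ge1$ and $e^A>k$. With $B=A/(e^A-k)$, definition~\eqref{eq:rho} gives
\begin{equation}\label{eq:AB}
\rho_k=\frac{Ae^A}{e^A-k}=A+kB .
\end{equation}
For $s\ge0$ define
\[
Q(s)=\frac{e^{A\min\{s,1\}}-1}{e^A-k},\qquad G(s)=\int_0^sQ(x)\,dx .
\]
A layer with index $s$ will contribute $Q(s)$ to the permitted peak. For $k\ge2$ we have $Q(1)>1$, so layers that have broken even are overprovisioned.

Within a slot, a \emph{toll vector} $\theta$ assigns a number $\theta_{mi}\ge0$ to each pair with $a_{mi}>0$. The price of option $i$ is
\[
P_i(\theta)=w_i+\sum_m p_ma_{mi}\theta_{mi}.
\]
For each meter $m$, place intervals of lengths $a_{mi}$ side by side, starting at $0$, in order of nonincreasing $\theta_{mi}$. Let $g_m^\theta$ equal $\theta_{mi}$ on the interval of $i$, and $0$ beyond the last interval. Thus the highest tolls are credited to the lowest layers. Define
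\begin{equation}\label{eq:L}
L(y,\theta)=\sum_{i\in\mathcal O_t}y_iP_i(\theta)-\sum_mp_m\int_0^\infty G\big(\sigma_m(\ell)+g_m^\theta(\ell)\big)\,d\ell .
\end{equation}

\begin{proposition}\label{prop:saddle}
Let each $\sigma_m$ be a nonnegative, nonincreasing step function with bounded support. There are feasible shares $y$ and tolls $\theta$ such that, with $P_j^{\min}=\min_{i\in O_j}P_i(\theta)$:
\begin{enumerate}
\item[(i)] $y$ uses only options of minimum price in each job;
\item[(ii)] $\theta$ maximizes $L(y,\cdot)$ over all nonnegative toll vectors;
\item[(iii)] $P_i(\theta)-w_i\le P_j^{\min}$ for every job $j$ and every $i\in O_j$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:upper}, obtains this pair from a finite-dimensional convex--concave saddle point problem.

\begin{algorithm}[h]
\caption{\ned}
\begin{algorithmic}
\STATE $\sigma_m\leftarrow0$ for every meter $m$
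\FOR{each slot $t$}
\STATE Find $(y,\theta)$ as in Proposition~\ref{prop:saddle} and serve the jobs with shares $y$
\STATE $\sigma_m\leftarrow\sigma_m+g_m^\theta$ for every meter $m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $k\ge1$, \ned is $\rho_k$-competitive for \nprob with at most $k$ metered options per job.
\end{theorem}

\noindent\textbf{Remarks.}
(1) For $k=1,2,3,4,10,100$, the ratio is approximately $1.582$, $2.678$, $3.289$, $3.693$, $4.890$, $7.638$. The identity $\rho_k=1+\ln k+\ln\rho_k$, valid for $k\ge2$, gives $\rho_k=\ln k+\ln\ln k+1+o(1)$.

(2) The ratio of \texttt{RED} also extends to networks. Let $k=1$, and suppose that every job has an unmetered option costing at most $1/\beta$ times its smallest energy cost. Let $b$ be the sum of these smallest costs. Run \ned after subtracting each job's smallest energy cost from all its options. Theorem~\ref{thm:upper} gives $(e-1)\ALG\le e\,\OPT-b$. The cheapest unmetered schedule costs at most $b/\beta$. By convexity, mixing the two schedules in proportion $(e-1):\beta$ is $e/(e-1+\beta)$-competitive.

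\medskip
\noindent\textit{Sketch of the proof of Theorem~\ref{thm:upper}:}
Raising all tolls of one meter cannot increase $L$, which implies that its load is at most $\int Q(\sigma_m)$. Let $R$ be the sum of the minimum prices of all jobs. Below index $1$ we have $Q'=AQ+B$. The first term is paid for by the tolls on the options used, and the second by the tolls on all options, which total at most $kR$. Together with the energy cost, this gives $(A+kB)R$. Although $R$ can exceed $\OPT$, the excess is at most the credit given to layers beyond index $1$. Since $Q$ is constant there, this credit cancels. Details are in Appendix~\ref{app:upper}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For every $k\ge1$, no deterministic or randomized online algorithm has competitive ratio below $\rho_k$ on all instances of \nprob with at most $k$ metered options per job. For $k\ge2$, this holds even if energy costs are zero, peak prices are equal, and each option uses a single meter.
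\end{theorem}

\noindent\textbf{Remarks.}
(1) The meters and the horizon may be announced in advance. The size of the hard instances grows as the ratio approaches $\rho_k$, so a particular network may admit a better ratio.

(2) Shared hard limits rule out any bound in terms of $k$. Take sites $1,\dots,n$ with peak price $1$, and give each of the sites $2,\dots,n-1$ a free generator of capacity $1$. Each slot has $n-1$ unit jobs, and job $j$ may run at site $j$ or $j+1$. At least one unit must come from the grid. It can be drawn at any single site, by sending every job toward that site. After each slot, a uniformly random remaining site loses access to the grid (its energy price becomes prohibitive). Over $n$ slots, the expected online peak charges are at least $\frac1n+\frac1{n-1}+\dots+1$, while $\OPT=1$.

\medskip
\noindent\textit{Sketch of the proof of Theorem~\ref{thm:lower}:}
Each meter follows a fair random walk and is offered jobs only when the walk sets a record. Any record may be the last, with a known probability. We scale the draws so that the resulting expected charge for a job is the same on all its options. This bounds every online algorithm from below.

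The offline schedule chooses the peak of a meter according to how far its walk will climb. To make these peaks sufficient, we couple the $k$ walks of each job so that a gain of one is a loss of another. The shares of the job follow the walks. Once a single walk remains, the other meters absorb its fluctuations, and these average out over the many jobs of each meter. Details are in Appendix~\ref{app:lower}.

\subsection{\lned: A Learning-Assisted Algorithm}

Suppose that in each slot a predictor proposes feasible shares, and let $\ADV$ be the cost of following all its proposals. As in~\cite{lee}, \emph{robustness} is the competitive ratio under arbitrary advice. \emph{Consistency} is the ratio under perfect advice, that is, when $\ADV=\OPT$.

\lned simulates \ned on the whole input. Let $\NED_t$ and $\ADV_t$ be the costs of the simulated and advised schedules on slots $1,\dots,t$. In slot $t$, it uses the shares of \ned if $\NED_t\le\lambda\,\ADV_t$, and the advised shares otherwise. This kind of switching rule is due to Mahdian, Nazerzadeh, and Saberi~\cite{mns}.

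\begin{theorem}\label{thm:advice}
Let $k\ge1$ and $\lambda\in(0,1]$. On \nprob with at most $k$ metered options per job, \lned costs at most
\[
\min\{(1+\lambda)\,\ADV,\ (1+1/\lambda)\,\rho_k\,\OPT\}.
\]
Every $(1+\lambda)$-consistent algorithm, even a randomized one, has robustness at least $\rho_k/(12\lambda)$. For $k\ge3$ its robustness is at least $\rho_{k-1}/(4\lambda)$.
\end{theorem}

\noindent\textbf{Remark.}
The cost of trusting the advice and the cost of having several options multiply. In particular, robustness $O(\log k+1/\lambda)$ is impossible.

\medskip
\noindent\textit{Sketch of the proof of Theorem~\ref{thm:advice}:}
The algorithm pays for each of the two schedules at most up to the last slot in which it follows that schedule. For the lower bound, we add an advised option on one expensive meter to the hard instance for $k-1$. Consistency forces the algorithm to pay half of that meter's charge before it learns whether the meter is needed. Details are in Appendix~\ref{app:advice}.

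\section{Concluding Remarks and Future Directions}

We determined the optimal competitive ratio of peak-aware scheduling over all networks of meters, for divisible jobs with at most $k$ metered options and no shared hard limits. With advice, we determined the optimal robustness up to a constant factor. The exact consistency--robustness curve for $k\ge2$ remains open, as does the exact ratio for indivisible jobs. It would also be useful to know how much extra generator capacity restores a size-independent ratio when generators are shared. We have not evaluated the algorithms on data traces.

\appendix

\section{Detailed Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Integrals without limits are over $\ell\in(0,\infty)$.

\begin{proof}[Proof of Proposition~\ref{prop:saddle}]
Let $\Psi_m(\theta)=\int G(\sigma_m+g_m^\theta)$. Suppose that the intervals are placed in some other order, giving a function $\tilde g$ in place of $g_m^\theta$. For $c>0$, let $S=\{\sigma_m+\tilde g>c\}$. Since $\sigma_m$ is nonincreasing and $g_m^\theta$ is the nonincreasing rearrangement of $\tilde g$,
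\[
\int(\sigma_m+\tilde g-c)^+=\int_S(\sigma_m+\tilde g-c)\le\int_0^{|S|}(\sigma_m+g_m^\theta-c)\le\int(\sigma_m+g_m^\theta-c)^+ .
\]
Also $G(s)=\int_0^1(s-c)^+Q'(c)\,dc$. Hence $\Psi_m$ is the maximum of $\int G(\sigma_m+\tilde g)$ over the finitely many orders. For each fixed order, this integral is continuous, convex, and nondecreasing in $\theta$. So $\Psi_m$ has the same three properties.

By the minimax theorem, $L$ has a saddle point $(y,\theta)$, with $y$ minimizing over feasible shares and $\theta$ maximizing over toll vectors with entries in $[0,1]$. Minimality of $y$ gives (i).

For (ii), take any nonnegative toll vector $\theta'$ and truncate its entries at $1$. The first term of~\eqref{eq:L} falls by at most $\sum_{m,i}p_ma_{mi}(\theta'_{mi}-1)^+$. The subtracted term falls by exactly $Q(1)\ge1$ times this amount. So truncation never decreases $L(y,\cdot)$, and (ii) follows.

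Finally, for each option with $P_i(\theta)>P_j^{\min}$, scale its tolls down until its price is $P_j^{\min}$ or its tolls vanish. This gives (iii), because $w_i\ge0$, and it preserves (i). It also preserves (ii), since $y_i=0$ for these options and each $\Psi_m$ is nondecreasing.
\end{proof}

The update of \ned keeps each $\sigma_m$ a nonincreasing step function with bounded support, so the algorithm is well defined. Fix a slot $t$. Write $g_m=g_m^\theta$, and let $\sigma_m^t$ be the index after the update. Put
\[
R_t=\sum_{j\in\mathcal J_t}P_j^{\min},\qquad W_t=\sum_{i\in\mathcal O_t}w_iy_i .
\]
We derive four inequalities.

(a) Add $\varepsilon$ to every toll of meter $m$. The order of its intervals does not change. By (ii), the right derivative of $L$ at $\varepsilon=0$ is nonpositive. Thus
\begin{equation}\label{eq:a}
v_m(t)\le\int_0^{\sum_ia_{mi}}Q(\sigma_m^t)\le\int Q(\sigma_m^T).
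\end{equation}

(b) Multiply all tolls by $1-\varepsilon$. Again the orders do not change, so (ii) and then (i) give
\begin{equation}\label{eq:b}
\sum_mp_m\int Q(\sigma_m^t)\,g_m\le\sum_iy_i\big(P_i(\theta)-w_i\big)=R_t-W_t .
\end{equation}

(c) Only metered options carry tolls. By (iii),
\begin{equation}\label{eq:c}
\sum_mp_m\int g_m=\sum_i\big(P_i(\theta)-w_i\big)\le kR_t .
\end{equation}

(d) Let $y^*$ be an optimal schedule, with peaks $x_m^*$ and energy costs $W_t^*$. Since $y_i^*\le1$, the sum $\sum_ia_{mi}y_i^*\theta_{mi}$ is the integral of $g_m$ over a set of measure at most $x_m^*$. As $g_m$ is nonincreasing,
\begin{equation}\label{eq:d}
R_t\le\sum_iy_i^*P_i(\theta)\le W_t^*+\sum_mp_m\int_0^{x_m^*}g_m .
\end{equation}

Let $R=\sum_tR_t$, $W=\sum_tW_t$, and $X=\sum_mp_m\int(\sigma_m^T-1)^+$. Summing~\eqref{eq:d} over $t$ and using $\sigma\le1+(\sigma-1)^+$ gives
\begin{equation}\label{eq:R}
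R\le\OPT+X .
\end{equation}
On $(0,1)$ we have $AQ+B=Q'$. On $[1,\infty)$ we have $AQ+B=\rho_k$ by~\eqref{eq:AB}. Therefore, for $0\le s\le s'$,
\[
Q(s')-Q(s)+\rho_k\big[(s'-1)^+-(s-1)^+\big]=\int_s^{s'}(AQ+B)\le\big(AQ(s')+B\big)(s'-s).
\]
Apply this with $s=\sigma_m^{t-1}(\ell)$ and $s'=\sigma_m^t(\ell)$. Integrate over $\ell$, multiply by $p_m$, and sum over $m$ and $t$. By~\eqref{eq:b}, \eqref{eq:c}, \eqref{eq:R}, and $A\ge1$,
\[
\sum_mp_m\int Q(\sigma_m^T)+\rho_kX\le A(R-W)+kBR=\rho_kR-AW\le\rho_k\OPT+\rho_kX-W .
\]
By~\eqref{eq:a}, the cost of \ned is at most $W+\sum_mp_m\int Q(\sigma_m^T)$, which is therefore at most $\rho_k\OPT$. \qed

\section{Detailed Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $k=1$, use one meter of peak price $1$ and one unit job in each slot until an unknown time. Grid energy is free, and local generation has a small cost. The running peak of a schedule is the distribution function of the buying time of a ski-rental strategy of no greater expected cost. The classical lower bound $e/(e-1)$~\cite{karlin} therefore applies as the generation cost tends to zero.

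From now on, let $k\ge2$ and $r_0=\sqrt{k\rho_k}>2$. By~\eqref{eq:rho}, $k(1+2\ln r_0)=r_0^2$. The function
\[
\kappa(r)=k(1+2\ln r)/r^2
\]
is strictly decreasing for $r>1$, so $\kappa(r)>1$ for $1<r<r_0$.

\subsection{Starting conditions for a job}

Let $\mu_r$ be the distribution on $[1,r]$ with density $\frac r{r-1}s^{-2}$. Its mean is $\frac{r\ln r}{r-1}$. Define
\[
h(s)=\frac{2s}{r(r+1)},\qquad V(s)=1-(1-r^{-2})(1-h(s))=\frac{1+2(1-1/r)s}{r^2}.
\]
The mean of $V$ under $\mu_r$ is $\kappa(r)/k$.

\begin{lemma}\label{lem:mix}
For every $r<r_0$ sufficiently close to $r_0$, there are jointly distributed pairs $(s_i,N_i)$, $i=1,\dots,k$, such that almost surely
\[
s_i\sim\mu_r,\qquad \tfrac12\le N_i\le1,\qquad \E[N_i\mid s_i]=1-r^{-2},\qquad
\sum_{i=1}^k\big[1-N_i(1-h(s_i))\big]=\kappa(r).
\]
\end{lemma}

\begin{proof}
\emph{Case $k\ge4$.} We use a theorem of Wang and Wang~\cite{mix}. Suppose that a distribution has a monotone density on its support $[a,b]$ and that its mean lies in $[a+\frac{b-a}k,\,b-\frac{b-a}k]$. Then there are $k$ random variables with this distribution whose sum is constant.

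The mean of $\mu_r$ is at most $(1+r)/2$, so the upper condition holds. For the lower condition, note that $r_0>3.8$. The mean $r\ln r/(r-1)$ is increasing in $r$ and exceeds $1.8$ at $r=3.8$. Further, $(r_0-1)/k=F(r_0)$, where $F(r)=(r-1)(1+2\ln r)/r^2$. We have $F(3.8)<0.72$, and $r^3F'(r)=r-2(r-2)\ln r<0$ for $r\ge3.8$. So the lower condition holds strictly at $r_0$, and hence near $r_0$. Take $s_1,\dots,s_k$ with constant sum and $N_i=1-r^{-2}$. The last identity follows because $V$ is affine.

\emph{Case $k\in\{2,3\}$.} Cut $[1,r]$ into $k$ intervals of equal $\mu_r$-mass. Let $b_i$ be the right endpoint and $\bar s_i$ the conditional mean of the $i$th interval. Explicitly, $1/b_i=1-\frac ik(1-\frac1r)$ and $\bar s_i=\frac{kr}{r-1}\ln(b_i/b_{i-1})$. Independently for each $i$, draw $s_i$ from $\mu_r$ conditioned on the $i$th interval. Put
\[
D_i=\frac1{k-1}\sum_{l\ne i}\big(V(s_l)-V(\bar s_l)\big),\qquad N_i=1-r^{-2}+\frac{D_i}{1-h(s_i)} .
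\]
Independence gives $\E[N_i\mid s_i]=1-r^{-2}$. Also $1-N_i(1-h(s_i))=V(s_i)-D_i$, and these terms sum to $\sum_iV(\bar s_i)=\kappa(r)$.

The density is decreasing, so $|s_l-\bar s_l|\le b_l-\bar s_l$. Hence
\[
r^2|D_i|\le\Delta_i:=\frac{2(1-1/r)}{k-1}\sum_{l\ne i}(b_l-\bar s_l).
\]
At $r=r_0$, the values to three decimals are:
\[
\begin{array}{cc|cccc}
k&i&b_i&\bar s_i&\Delta_i&1-h(b_i)\\\hline
2&1&1.397&1.176&0.608&0.636\\
2&2&2.314&1.779&0.250&0.397\\\hline
3&1&1.294&1.134&0.730&0.801\\
3&2&1.833&1.532&0.634&0.718\\
3&3&3.141&2.371&0.314&0.517
\end{array}
\]
Thus $\Delta_i<1-h(b_i)\le1-h(s_i)$ for $r$ near $r_0$. It follows that $N_i\in[1-2r^{-2},1]\subseteq[\frac12,1]$. Finally, permute the $k$ pairs uniformly at random, so that each $s_i$ has law $\mu_r$.
\end{proof}

\subsection{Walkers and meters}

\paragraph{Parameters.}
Choose a rational $\gamma>1$ close to $1$. Let $q$ be the largest integer with $2\gamma^q<r_0$, and put $r=2\gamma^q$. We take $\gamma$ close enough to $1$ that $q\ge1$ and Lemma~\ref{lem:mix} applies. Let $\delta=\lceil\log_\gamma2\rceil$. Choose an integer $J$ large enough that $U:=q(J-1)-\delta>0$. Choose $n_0$ so that $\kappa(r)-k/n_0\ge1$ and $n_u:=n_0\gamma^u$ is an integer for $0\le u<q(J+1)$. Note that $rn_u=2n_{u+q}$.

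\paragraph{Walkers.}
A walker has a \emph{class} $u$, a \emph{rank} $\lfloor u/q\rfloor$, and an integer position. It is born in a class of rank $0$. On entering class $u$, it is placed at $n_u$. Each step is $+1$ or $-1$ with probability $1/k$ each, and $0$ otherwise. On reaching $rn_u$, the walker is immediately \emph{promoted} to class $u+q$. It stops forever on reaching position $0$ or rank $J$.

A walker of rank less than $J$ sets a \emph{record of type $(u,z)$}, for $n_u\le z<rn_u$, at its first visit to position $z$ in class $u$. The gambler's ruin formula gives three facts.
\begin{enumerate}
\item[(W1)] If $u$ has rank $j$, a walker born in class $u\bmod q$ sets a record of type $(u,z)$ with probability $r^{-j}n_u/z$.
\item[(W2)] Given the past, a record of type $(u,z)$ in rank at most $J-2$ is the walker's last record with probability $1/(z+1)$.
\item[(W3)] The final rank $j^*$ satisfies $\Pr[j^*\ge j]=r^{-j}$ for $0\le j\le J$. Hence $\E\,r^{j^*}=J(1-1/r)+1$.
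\end{enumerate}

\paragraph{Meters.}
The only randomness in the instance is a sequence $\xi=(\xi_1,\dots,\xi_{T-1})$ of independent rolls of a fair $k$-sided die. The \emph{history} at time $t$ is $(\xi_1,\dots,\xi_{t-1})$. A \emph{rule} is an ordered pair of distinct faces. It prescribes step $+1$ on the first face, $-1$ on the second, and $0$ on the others. A \emph{strategy} assigns a rule to every possible history at each time $t<T$. Let $\mathcal F$ be the finite set of strategies.

There is one meter for each birth time in $\{1,\dots,T\}$, each initial class in $\{0,\dots,q-1\}$, and each strategy in $\mathcal F$. All meters have peak price $p=1/|\mathcal F|$, so their prices sum to $qT$. Each meter carries a walker. Its step from time $t$ to $t+1$ is obtained by applying the rule for the current history to $\xi_t$. For the analysis, we continue each walker after time $T$ with fresh independent steps.

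The steps have the law described above in two senses: for a fixed strategy and random rolls, and for fixed rolls and a uniformly random strategy. Let $F_t(u,z)$ be the total price of the meters that set a record of type $(u,z)$ at time $t$. By the second sense, summed over birth times, $F_t(u,z)$ is the probability that a walker born in class $u\bmod q$ sets this record within $t-1$ steps. In particular, it does not depend on the history. By (W1), there is a $T_0$, independent of $T$, such that for every type
\begin{equation}\label{eq:flux}
F_t(u,z)\ge\frac{r^{-\lfloor u/q\rfloor}\,n_u}{\gamma z}\qquad\text{for all }t>T_0 .
\end{equation}

\subsection{Jobs}

Slots $t\le T_0$ are empty. Fix $t>T_0$ and the history at time $t$. For each of the $U$ integers $u$ with $\delta\le u<q(J-1)$, consider the following auxiliary experiment.
\begin{enumerate}
\item Draw $(s_i,N_i)_{i\le k}$ from Lemma~\ref{lem:mix}. Round $N_i$ down to a power $N_i'=\gamma^{-\delta_i}$, so that $0\le\delta_i\le\delta$. Set $u_i=u-\delta_i$ and $z_i=\lfloor n_{u_i}s_i\rfloor$. Each $u_i$ has rank at most $J-2$.
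\item Independently for each $i$, pick a uniformly random meter among those that set a record of type $(u_i,z_i)$ at time $t$.
\item Replace the rules of these $k$ meters at the current history and at all its extensions, treating each history before its extensions. Call index $i$ \emph{live} at a history if, since time $t$, its walker has neither reached $0$ nor been promoted twice. If $l\ge2$ indices are live, draw a fresh uniform permutation $\pi$ of the faces and give them the rules
\[
(\pi_1,\pi_2),\ (\pi_2,\pi_3),\ \dots,\ (\pi_l,\pi_1).
\]
All other rules, including that of a sole live index, are fresh, independent, and uniform. Let $m_1,\dots,m_k$ be the meters with the resulting strategies, and with the same birth times and initial classes as those picked in step~2.
\end{enumerate}
For each $i$, every new rule of $m_i$ is uniform given all choices at previously treated histories. The replaced rules do not affect the walker up to time $t$. This gives the first property below, and the cyclic assignment gives the second.
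\begin{enumerate}
\item[(E1)] Given step~1, $m_i$ is uniform among the $F_t(u_i,z_i)/p$ meters that set a record of type $(u_i,z_i)$ at time $t$.
\item[(E2)] While at least two indices are live, their steps sum to zero, whatever the roll.
\end{enumerate}
The experiment has finitely many outcomes $\omega=(u,(u_i,z_i,m_i)_{i\le k})$. Let $\nu(\omega)$ be the probability of $\omega$. Slot $t$ contains \emph{one job for every outcome} of positive probability, for each of the $U$ experiments. This job has $k$ options of zero energy cost. Option $i$ draws
\[
\nu(\omega)\,(z_i+1)/p
\]
through meter $m_i$ and nothing elsewhere. The slot is thus a deterministic function of the history, and the weights $\nu(\omega)$ of its jobs sum to $U$.

\subsection{The online cost}

\begin{lemma}\label{lem:online}
If nonnegative shares $y_{\omega,i}$ are chosen online, the expected peak charges are at least $\E\sum_t\sum_\omega\nu(\omega)\sum_iy_{\omega,i}$. In particular, every online algorithm has
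\[
\E\,\ALG\ge\Lambda:=(T-T_0)\,U .
\]
\end{lemma}

\begin{proof}
Condition on the algorithm's own random choices. Then $v_m(t)$ is determined by the history at time $t$. It is zero unless $m$ sets a record of rank at most $J-2$ at that time, say at position $z_m(t)$. The peak of $m$ is at least $\sum_tv_m(t)\mathbf 1\{\text{the last record of }m\text{ is at time }t\}$. By (W2),
\[
\E\max_tv_m(t)\ge\E\sum_t\frac{v_m(t)}{z_m(t)+1},
\]
where the sum is over those record times. Multiply by $p$ and sum over $m$. Option $i$ of job $\omega$ contributes exactly $\nu(\omega)y_{\omega,i}$.
\end{proof}

\subsection{The offline cost}

\begin{lemma}\label{lem:offline}
Let $K=\gamma\big(1+r^2(\gamma-1)\big)\dfrac{k}{r(r-1)}$. Then $\E\,\OPT\le qTK\big(J(1-1/r)+1\big)$.
\end{lemma}

\begin{proof}
Fix all rolls $\xi$ and a slot $t>T_0$. In Steps 1--3, probabilities refer to the auxiliary experiments.

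\emph{Step 1: shares.} Fix a job $\omega$. For $\tau\ge t$, define the \emph{progress} of index $i$ by
\[
H_i(\tau)=\frac{z_i+(\text{sum of the steps that $i$ takes between $t$ and $\tau$ while live})}{r(r+1)\,n_{u_i}/2}.
\]
The repositioning at a promotion does not count as a step. Since $n_{u_i+q}=rn_{u_i}/2$, the progress lies in $(0,1)$ while $i$ is live. Afterwards it stays at
\begin{equation}\label{eq:ends}
0,\qquad \frac1{r+1},\qquad\text{or}\qquad 1,
\end{equation}
according as the walker reached $0$ without promotion, reached $0$ after one promotion, or was promoted twice. Put
\[
Y_i(\tau)=1-N_i'\big(1-H_i(\tau)\big)\in[0,1],\qquad\text{where }N_i'=\gamma^{u_i-u}.
\]
We have $N_i'\le N_i\le1$ and $H_i(t)\ge h(s_i)-1/n_0$. Lemma~\ref{lem:mix} therefore gives $\sum_iY_i(t)\ge\kappa(r)-k/n_0\ge1$.

Moreover, $N_i'/n_{u_i}=1/n_u$ for all $i$. So a unit step changes $Y_i$ by the same amount for every live index. By (E2), $\sum_iY_i$ is constant up to and including the first time $\tau^*$ at which at most one index is live.

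If $\tau^*\le T$ and exactly one index $i^*$ is live at time $\tau^*$, set
\[
y_{i^*}=Y_{i^*}(T),\qquad y_i=Y_i(T)\,\frac{1-Y_{i^*}(T)}{1-Y_{i^*}(\tau^*)}\quad(i\ne i^*).
\]
The denominator is positive because $i^*$ is live. In every other case, set $y_i=Y_i(T)$ for all $i$. In the first case, $\sum_{i\ne i^*}Y_i(T)=\sum_{i\ne i^*}Y_i(\tau^*)\ge1-Y_{i^*}(\tau^*)$. So in all cases $y_i\ge0$ and $\sum_iy_i\ge1$. Normalizing these shares only lowers the loads, so it suffices to bound the loads of $y$.

\emph{Step 2: averaging.} We claim that
\begin{equation}\label{eq:avg}
\E\big[y_i\mid (s_l,N_l)_{l\le k},\,m_i\big]=Y_i(T).
\end{equation}
The right side is determined by the conditioning, since $\xi$ is fixed. To prove the claim, generate the new rules along the realized history first, and all other new rules afterwards. Condition on steps~1 and~2 of the experiment and on the rules along the realized history before $\tau^*$. This determines which formula defines $y_i$. Only the case of a sole live index $i^*\ne i$ needs an argument.

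In that case, the remaining rules of $m_{i^*}$ along the realized history and all remaining rules of $m_i$ are independent and uniform. So, even given $m_i$, the process $Y_{i^*}$ is a martingale from time $\tau^*$ on. The factor $(1-Y_{i^*}(T))/(1-Y_{i^*}(\tau^*))$ thus has conditional mean $1$, which proves~\eqref{eq:avg}.

\emph{Step 3: the load of a meter.} Let $m$ set a record of type $(u',z)$ and rank $j\le J-2$ at time $t$. Other meters carry no load in this slot. Let $H$ be its progress at time $T$, which depends only on $m$, $t$, and $\xi$. By~\eqref{eq:avg} and (E1),
\[
v_m(t)=\frac{z+1}{F_t(u',z)}\sum_{i=1}^k\sum_u\E\Big[\mathbf 1\{u_i=u',\,z_i=z\}\,\big(1-N_i'(1-H)\big)\Big].
\]
For each value of $(s_i,N_i)$, at most one $u$ gives $u_i=u'$. The event $\lfloor n_{u'}s_i\rfloor=z$ has probability $\frac r{r-1}\cdot\frac{n_{u'}}{z(z+1)}$. Also $\E[N_i'\mid s_i]\ge(1-r^{-2})/\gamma$. With~\eqref{eq:flux}, these facts give
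\[
v_m(t)\le\frac{\gamma k\,r^{j+1}}{r-1}\Big(1-\frac{(1-r^{-2})(1-H)}{\gamma}\Big).
\]
Let $Z=1-(1-r^{-2})(1-H)\ge r^{-2}$. The last factor is at most $Z+\gamma-1\le\big(1+r^2(\gamma-1)\big)Z$. Hence
\begin{equation}\label{eq:load}
v_m(t)\le K\,r^{j+2}Z=K\,r^j\big(1+(r^2-1)H\big).
\end{equation}

\emph{Step 4: the peak of a meter.} At the three values in~\eqref{eq:ends}, the expression $r^j(1+(r^2-1)H)$ equals $r^j$, $r^{j+1}$, and $r^{j+2}$. In each case it is at most $r^{j_m^*}$, where $j_m^*$ is the final rank of the walker of $m$. As the walker continues after time $T$, its progress is a bounded martingale that ends at one of these three values. So~\eqref{eq:load} gives
\[
v_m(t)\le K\,\E\big[r^{j_m^*}\mid\xi\big].
\]
The right side does not depend on $t$, so it bounds the peak of $m$. Take the expectation over $\xi$, apply (W3), and sum over the meters, whose prices total $qT$.
\end{proof}

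\subsection{Conclusion}

By Lemmas~\ref{lem:online} and~\ref{lem:offline}, the competitive ratio of any online algorithm is at least
\[
\frac{\Lambda}{\E\,\OPT}\ge\frac{(T-T_0)\big(q(J-1)-\delta\big)}{qTK\big(J(1-1/r)+1\big)} .
\]
Let $T\to\infty$ and then $J\to\infty$. The right side tends to
\[
\frac1{K(1-1/r)}=\frac{r^2}{k\gamma\big(1+r^2(\gamma-1)\big)} .
\]
Finally, let $\gamma\to1$. Since $r_0/\gamma\le r<r_0$, the limit is $r_0^2/k=\rho_k$. \qed

\section{Detailed Proof of Theorem~\ref{thm:advice}}\label{app:advice}

\paragraph{Upper bound.}
Let $t_1$ be the last slot in which \lned follows \ned, and $t_2$ the last in which it follows the advice. If there is no such slot, use index $0$ and cost $0$. The peak of each meter is at most the sum of its peaks under these two schedule prefixes, and the same holds for the energy cost. So \lned costs at most $\NED_{t_1}+\ADV_{t_2}$.

Prefix costs are nondecreasing. The switching rule gives $\NED_{t_1}\le\lambda\,\ADV_{t_1}$, so the cost is at most $(1+\lambda)\ADV$. It also gives $\ADV_{t_2}\le\NED_{t_2}/\lambda$, so the cost is at most $(1+1/\lambda)\NED_T$. Now apply Theorem~\ref{thm:upper}.

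\paragraph{Lower bound.}
Let $k\ge3$. Take the random instance of Appendix~\ref{app:lower} for $k-1$ options, with parameters such that $\Lambda\ge(\rho_{k-1}-\varepsilon)\,\E\,\OPT$. Add a meter $m_0$ of peak price $p_0=\Lambda/(2\lambda)$. Give each job $\omega$ a $k$th option of zero energy cost that draws $\nu(\omega)/U$ through $m_0$. The advice always chooses this option.

Let $\zeta=\E\max_{t\le T}v_{m_0}(t)$ for the given algorithm. By Lemma~\ref{lem:online}, its expected charges on the original meters are at least $(1-\zeta)\Lambda$. Consider two versions of slot $T+1$.

(i) The slot has one job, whose only option draws $1$ through $m_0$ at zero energy cost. The advice costs $p_0$ and is optimal. Consistency requires $p_0+(1-\zeta)\Lambda\le(1+\lambda)p_0$, so $\zeta\ge1/2$.

(ii) The slot is empty. The algorithm has already paid at least $\zeta p_0\ge\Lambda/(4\lambda)$ in expectation, and the extra option has not increased $\OPT$.

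Letting $\varepsilon\to0$, the robustness is at least $\rho_{k-1}/(4\lambda)$. The function $e^{x-1}/x$ is increasing for $x>1$. At $x=3\rho_{k-1}$ it equals $(k-1)e^{2\rho_{k-1}}/3\ge k$. Hence $\rho_k\le3\rho_{k-1}$, which gives the bound $\rho_k/(12\lambda)$.

For $k\le2$, replace the first $T$ slots by a single job. It has an unmetered option of cost $\Lambda=1$ and an advised option that draws $1$ through $m_0$. The same two cases give robustness at least $1/(4\lambda)$. This is at least $\rho_k/(12\lambda)$ because $\rho_k<3$. \qed

\end{document}
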